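\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Minimizing Lifetime Poverty under General Poverty and Consumption Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individual with an exponential lifetime invests in a Black--Scholes market, pays a running cost for low wealth, and pays a penalty at ruin. Cohen and Young solved her problem for a one-step poverty function and constant or proportional consumption. We allow every non-increasing poverty function that vanishes at the safe level, every continuous consumption function that exceeds income plus interest at the ruin level, and every positive penalty. We prove that the value function is the unique bounded, strictly decreasing, convex $C^1$ solution of a boundary-value problem. A unique optimal strategy exists if consumption has locally bounded variation and if, at each wealth below the safe level, the right-hand $\frac12$-H\"older constant of the square root of the spending deficit is less than the Sharpe ratio. This constant is sharp: with equality at one point, an optimal strategy can fail to exist. We also settle three conjectures of Cohen and Young. Investment is myopic above the poverty level, and it decreases with the penalty for ruin, but it need not increase with the poverty function.
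\end{abstract}

\section{Introduction}

Poverty comes in degrees. A person far below the poverty level suffers more than one just under it, and spending seldom responds linearly to wealth. It is therefore natural to ask how someone who wants to avoid poverty and bankruptcy should invest when neither her hardship nor her consumption has a special form.

Cohen and Young \cite{CY} formulated this problem with a poverty function $l$, a consumption function $c$, and a penalty $\rho$ for ruin. It includes the lifetime ruin problem of Young \cite{Y} and the occupation time problem of Bayraktar and Young \cite{BY10}. The two theorems in \cite[Section 4]{CY} give the value function and the optimal strategy when $l$ has a single step, $c$ is constant or proportional to wealth, and $\rho$ is at least the cost of lifelong poverty. In those cases, a Legendre transform makes the problem piecewise linear. For general $l$ and $c$, \cite[Section 3]{CY} assumes that the Hamilton--Jacobi--Bellman (HJB) equation has a piecewise $C^2$ solution, and \cite[Section 5]{CY} conjectures how the strategy behaves.

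To our knowledge, the general problem has remained open. Even for $l=0$, Bayraktar and Young \cite{BY07} assume that a smooth solution exists, and they construct it for a piecewise linear $c$. Angoshtari et al.\ \cite{ABY} allow a general payout function but have neither mortality nor a running cost. The regularity theorem of Federico et al.\ \cite{FGG} requires a smooth, concave running utility and linear wealth dynamics. That of Strulovici and Szydlowski \cite{SS} requires Lipschitz data and non-vanishing volatility.

We obtain four results, assuming that $c$ is continuous, that $l$ is non-increasing and vanishes at the safe level, and that the \emph{deficit} $b$ (consumption less income and riskless interest) is positive at the ruin level.
\begin{enumerate}
\item The value function is the unique solution of the HJB equation, read as an identity between measures (Theorem \ref{thm:value}). The function $l$ may be unbounded and may have infinitely many jumps, $c$ need not be monotone, and $\rho>0$ is arbitrary.
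\item There is a unique optimal strategy if $c$ has locally bounded variation and
\begin{equation}\label{S}
\limsup_{h\downarrow0}\frac{\sqrt{b(w+h)}-\sqrt{b(w)}}{\sqrt h}<\theta
\end{equation}
for all $w$ between the ruin level and the safe level, in which $\theta$ is the Sharpe ratio. Every locally Lipschitz $c$ qualifies. If $l$ is right-continuous and the probability space may be enlarged, an optimal strategy exists without these two conditions (Theorem \ref{thm:strategy}).
\item The constant $\theta$ is sharp. For the poverty function of \cite{CY}, there is a non-decreasing $c$, with equality in \eqref{S} at one point, for which no strategy is optimal. The same $c$ shows that the smoothness assumed in \cite[Section 3]{CY} can fail (Theorem \ref{thm:sharp}).
\item The conjectures on myopia and on monotonicity in $\rho$ are true. The conjecture on monotonicity in $l$ is false, and we prove a corrected version (Theorem \ref{thm:statics}).
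\end{enumerate}

Condition \eqref{S} arises because the optimal investment obeys a variant of Loewner's differential equation, driven by the deficit. Our Lemma \ref{lem:lind} adapts the argument by which Lind \cite[Lemma 1]{L} obtained the critical H\"older constant for that equation, and our example is modeled on the square-root driving functions in her paper.

The paper proceeds as follows. Section \ref{sec:model} sets up the model and proves a verification lemma. Section \ref{sec:value} determines the value function. Section \ref{sec:strategy} treats the optimal strategy and recovers the formulas of \cite{CY}, and Section \ref{sec:end} concludes.

\section{The model}\label{sec:model}

Section \ref{sec:problem} states the control problem and our assumptions. Section \ref{sec:verif} defines a solution of the HJB equation and relates it to the cost.

\subsection{Background and statement of problem}\label{sec:problem}

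The riskless asset earns interest at rate $r>0$. The risky asset follows geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$, driven by a standard Brownian motion $B$. The individual has income $A\ge0$ and consumes at rate $c(w)$ when her wealth is $w$. Put
\[
b(w)=c(w)-A-rw,\qquad \theta=\frac{\mu-r}{\sigma},\qquad m=\frac{\theta^2}{2}.
\]
If she holds the amount $\pi_t$ in the risky asset, and $v_t=(\mu-r)\pi_t/2$, then
\begin{equation}\label{W}
dW_t=\big(2v_t-b(W_t)\big)\,dt+\frac{2}{\theta}\,v_t\,dB_t,\qquad W_0=w.
\end{equation}
Note that $d\langle W\rangle_t=(2/m)v_t^2\,dt$. She dies at an independent exponential time with rate $\la>0$, and she pays $\rho>0$ if wealth first reaches the ruin level $a$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $c$ is continuous on $[a,\infty)$, and $b(a)>0$. The \emph{safe level} is $w_s=\inf\{w>a:b(w)=0\}\in(a,\infty]$, and $I=(a,w_s)$.
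\item[(A2)] $l:(a,\infty)\to[0,\infty)$ is non-increasing, and $l(w_s)=0$ (as a limit if $w_s=\infty$).
\end{itemize}
We write $\ell(w)=l(w+)$. This function is right-continuous and lower semicontinuous.

Wealth can be kept at a finite $w_s$ at no cost, so we stop at the exit time $\tau$ of $W$ from $I$. A \emph{strategy} is a pair $(\pi,W)$, progressively measurable for the augmented filtration of $B$, that satisfies \eqref{W} up to $\tau$, with $\int_0^{t\wedge\tau}\pi_s^2\,ds<\infty$ a.s.\ for all $t$.\footnote{If $c$ is non-decreasing, as in \cite{CY}, then $\pi$ determines $W$, by Gronwall's inequality.} A \emph{weak strategy} is such a pair on any filtered probability space that carries a Brownian motion. The cost and the value function are
\[
J(w;\pi)=\E\left[\int_0^\tau e^{-\la t}l(W_t)\,dt+\rho e^{-\la\tau}\one_{\{\tau<\infty,\,W_\tau=a\}}\right],\qquad V(w)=\inf J(w;\pi),
\]
in which the infimum is over strategies.

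\subsection{Verification lemma}\label{sec:verif}

For a smooth, convex $K$, the HJB equation is $\la K=l-bK'-m(K')^2/K''$. We multiply it by $K''$.

\begin{definition}\label{def}
A \emph{solution} for the data $(l,\rho)$ is a bounded, convex $K\in C^1(I)$ such that $p:=-K'>0$, $K(a+)=\rho$, $K(w_s-)=0$ if $w_s<\infty$, and
\begin{equation}\label{HJB}
H\,dK'=mp^2\,dw\quad\text{as measures on }I,\qquad H:=\ell+bp-\la K.
\end{equation}
We associate with $K$ the functions $u=H/p$ and $\Lambda=-\log p$.
\end{definition}

Because $H$ is right-continuous, \eqref{HJB} implies that $H\ge0$ everywhere and that $\{H=0\}$ is Lebesgue-null. Because $p$ is continuous and monotone, \eqref{HJB} is equivalent to each of
\begin{equation}\label{HJB2}
H\,d(1/p)=m\,dw,\qquad u\,d\Lambda=m\,dw.
\end{equation}
For $k>0$, the function $kK$ is a solution for $(kl,k\rho)$, with the same $u$.

Below, $L^x_t$ is the local time of $W$, taken right-continuous in $x$. For the It\^o--Tanaka and occupation times formulas, see \cite[Section VI.1]{RY}.

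\begin{lemma}\label{lem:verif}
Let $K$ be a solution. Every weak strategy satisfies $J(w;\pi)\ge K(w)$. If equality holds, then $v_t=u(W_t)$ and $l(W_t)=\ell(W_t)$ for a.e.\ $t<\tau$, a.s. Conversely, if $u>0$ on $I$ and $v_t=u(W_t)$, then equality holds.
\end{lemma}

\begin{proof}
By \eqref{HJB}, $dK'=\one_{\{u>0\}}(mp/u)\,dw+\xi$, in which $\xi\ge0$ is carried by the null set $\{u=0\}$. By the occupation times formula, $v_t=0$ for a.e.\ $t$ with $u(W_t)=0$. Let $C_t=\frac12\int L_t^x\,\xi(dx)$. Choose bounded stopping times $\tau_j\uparrow\tau$ up to which $W$ stays in a compact subset of $I$ and $\int v^2dt$ is bounded. The It\^o--Tanaka formula gives
\begin{multline*}
\E\left[e^{-\la\tau_j}K(W_{\tau_j})+\int_0^{\tau_j}e^{-\la t}\ell(W_t)\,dt\right]\\
=K(w)+\E\int_0^{\tau_j}e^{-\la t}\left(\one_{\{u(W_t)>0\}}\frac{p(W_t)}{u(W_t)}\big(v_t-u(W_t)\big)^2dt+dC_t\right).
\end{multline*}
By bounded and monotone convergence, the left side tends to the cost computed with $\ell$ in place of $l$. Since $\ell\le l$, the first two claims follow. If $u>0$ and $v_t=u(W_t)$, then $\xi=0$, and $W$ spends no time in the countable set $\{l\ne\ell\}$. This gives the converse.
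\end{proof}

The next lemma shows that locally defined controls are admissible. Put $\gamma=\la/(\la+m)$.

\begin{lemma}\label{lem:adm}
Let $\zeta_j\uparrow\zeta$ be stopping times. Suppose that, up to each $\zeta_j$, the process $W$ satisfies \eqref{W} and stays in $I$. Then $\int_0^{t\wedge\zeta}v_s^2\,ds<\infty$ a.s., and $W$ extends continuously to $\zeta$ on $\{\zeta<\infty\}$. Moreover, $Y_t=e^{-\la t}(W_t-a)^\gamma$, stopped at $\zeta$, is a supermartingale.
\end{lemma}

\begin{proof}
With $y=v_t/(W_t-a)$, the drift of $Y$ is at most
\[
Y_t\big[\gamma\big(2y-(1-\gamma)y^2/m\big)-\la\big]\le Y_t\big[m\gamma/(1-\gamma)-\la\big]=0.
\]
By the maximal inequality, $W$ is a.s.\ bounded on $[0,t\wedge\zeta)$. The drift of $e^{-W}$ is at least $e^{-W}v^2/(2m)-2me^{-a}$, and $e^{-W}\le e^{-a}$. Localization gives
\[
\E\int_0^{t\wedge\zeta}e^{-W_s}v_s^2\,ds\le2me^{-a}(1+2mt).
\]
Thus $\int_0^{t\wedge\zeta}v_s^2\,ds<\infty$, and the integrals in \eqref{W} converge at $t\wedge\zeta$. Fatou's lemma gives the last claim.
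\end{proof}

Nakao \cite{N} proved pathwise uniqueness for a scalar stochastic differential equation whose coefficients are bounded and Borel, if the diffusion coefficient is bounded below by a positive constant and has locally bounded variation. By weak existence and the Yamada--Watanabe theorem \cite[Sections 5.3 and 5.5]{KS}, such an equation has a unique strong solution.

Call $f$ a \emph{regular feedback} on $(a,\beta)\subset I$ if it has locally bounded variation and is locally bounded below by positive constants. By localization and Lemma \ref{lem:adm}, equation \eqref{W} with $v_t=f(W_t)$ then has a unique strong solution up to and including its exit time from $(a,\beta)$.

\section{Properties of the value function}\label{sec:value}

This section shows that exactly one solution exists and that it equals $V$. We begin with a comparison lemma, which will also yield the properties of the optimal strategy.

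\subsection{Comparison lemma}

\begin{lemma}\label{lem:comp}
Let $K_i$ be a solution for $(l_i,\rho_i)$, $i=1,2$, with the same $c$. Put $D=K_1-K_2$, $g=\ell_1-\ell_2$, and $G=\la D-g$, so that
\begin{equation}\label{Hdiff}
H_2-H_1=G+bD'.
\end{equation}
Then $G(x)\le0$ at any $x\in I$ that satisfies one of the following conditions.
\begin{itemize}
\item[(a)] $D'(x)\ge0$, $g(x)\ge0$, and $g\le g(x)$ on $[x,w_s)$.
\item[(b)] $D'(x)=0$, $l_1$ and $l_2$ are continuous at $x$, $g(x)\ge\la(\rho_1-\rho_2)$, and $g\le g(x)$ on $(a,x]$.
\end{itemize}
In particular, there is at most one solution for given data.
\end{lemma}

\begin{proof}
The function $F=1/p_1-1/p_2$ has the sign of $D'$. On an interval on which $H_2>H_1$, \eqref{HJB2} gives $d(1/p_2)=m\,dw/H_2$ and $d(1/p_1)\ge m\,dw/H_1$. Therefore,
\begin{equation}\label{F}
F\text{ is strictly increasing on every interval on which }G+bD'>0.
\end{equation}
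Suppose that $G(x)>0$.

In case (a), right-continuity and \eqref{F} give $D'>0$ just to the right of $x$. As long as $D'>0$, we have $G\ge G(x)$, so $F$ keeps increasing. Hence $D'>0$ and $H_2\ge G(x)$ on all of $(x,w_s)$. If $w_s<\infty$, then $0=\la D(w_s-)>\la D(x)>g(x)\ge0$, which is impossible. If $w_s=\infty$, then $1/p_2$ grows at most linearly, by \eqref{HJB2}. Thus $\int_x^\infty p_2\,dw=\infty$, which contradicts the boundedness of $K_2$.

In case (b), \eqref{F} gives $D'<0$ just to the left of $x$. Suppose that $y\in(a,x)$ is the last zero of $D'$ before $x$. Then $D(y)>D(x)$, so $G(y)>0$. By \eqref{F}, $D'>0$ just to the right of $y$, which is false. Hence $D'<0$ on $(a,x)$, and $\la(\rho_1-\rho_2)>\la D(x)>g(x)$, a contradiction.

Finally, for equal data, $g=0$ and $D(a+)=0$. If $D$ were positive somewhere, some $x$ would have $D(x)>0$ and $D'(x)>0$, contrary to (a). By symmetry, $D=0$.
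\end{proof}

\subsection{Related regularized problem}

For $n\ge2$, let $w_n=w_s$ if $w_s<\infty$, and let $w_n=a+n$ otherwise. Choose $b_n\in C^1[a,w_n]$ with $b<b_n\le b+1/n$. Let $l_n(w)=\int l(a+s(w-a))\eta_n(s)\,ds$, in which $\eta_n$ is a smooth probability density supported in $(1-1/n,1)$. Then $l_n$ is smooth and non-increasing, and $l(w)\le l_n(w)\le l(w-(w-a)/n)$. Thus the $l_n$ are locally uniformly bounded, and whenever $x_n\to x\in I$,
\begin{equation}\label{ln}
\liminf_n l_n(x_n)\ge\ell(x),\qquad\text{and } l_n(x_n)\to\ell(x)\text{ if $l$ is continuous at }x.
\end{equation}

\begin{proposition}\label{prop:reg}
There is $K_n\in C^2(a,w_n]$ with $K_n(a+)=\rho$ and $K_n(w_n)=0$, such that $p_n=-K_n'$ and $H_n=l_n+b_np_n-\la K_n$ are positive and $H_nK_n''=mp_n^2$.
\end{proposition}

\begin{proof}
For $k>0$, solve
\[
K'=-p,\qquad p'=-mp/u,\qquad u=b_n+(l_n-\la K)/p,
\]
to the left from $K(w_n)=0$, $p(w_n)=k$. The system is $C^1$ where $p>0$ and $u>0$. We have $u(w_n)\ge\min b_n>0$ and
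\[
u'=b_n'+\la+m+l_n'/p-mb_n/u.
\]
Since $l_n'\le0$, there is $\delta\in(0,\min b_n)$, independent of $k$, such that $u'<0$ whenever $u\le\delta$. As $w$ decreases, $u$ therefore stays above $\delta$, and $k\le p\le ke^{m(w_n-a)/\delta}$. So the solution exists on $(a,w_n]$. The value $K(a+)=\int_a^{w_n}p\,dw$ is continuous in $k$ and lies between two positive multiples of $k$. It equals $\rho$ for some $k$.
\end{proof}

\begin{proposition}\label{prop:limit}
Along a subsequence, $K_n\to K$ and $K_n'\to K'$ locally uniformly on $I$, in which $K$ is a solution for $(l,\rho)$.
\end{proposition}

\begin{proof}
\emph{A bound on $p_n$.} Fix $x_0\in I$, let $b_0=\min_{[a,x_0]}b>0$, and take $n$ with $w_n>x_0$. Because $K_n$ is convex and $0\le K_n\le\rho$, we have $p_n(x_0)\le\rho/(x_0-a)$. At points of $(a,x_0]$ where $p_n\ge2\la\rho/b_0$, we have $H_n\ge b_0p_n/2$, so $|p_n'|\le2mp_n/b_0$. Hence the decreasing functions $p_n$ are bounded by a constant $P$ independent of $n$. By Helly's theorem, a subsequence converges pointwise to a non-increasing $p\ge0$.

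Put $K(w)=\rho-\int_a^wp$ and $H=\ell+bp-\la K$. Then $K_n\to K$ locally uniformly, $0\le K\le\rho$, and $K(w_s-)=0$ if $w_s<\infty$. Also, $H\ge0$ by \eqref{ln} at the continuity points of $l$.

\emph{Continuity of $p$.} Let $\omega$ be the modulus of continuity of $b$ on $[a,x_0]$. Take $a<x<y\le x_0$, and put $h=y-x$ and $e=P(\omega(h)+1/n+\la h)$. For $w\in[x,y]$, the monotonicity of $l_n$ gives
\[
H_n(w)\ge H_n(w)-H_n(y)\ge b_0\big(p_n(w)-p_n(y)\big)-e.
\]
Integrate against $dK_n'=-dp_n$ over $[x,y]$. With $\Delta=p_n(x)-p_n(y)$, we obtain $mP^2h\ge b_0\Delta^2/2-e\Delta$. Thus
\[
\Delta\le 2e/b_0+P\sqrt{2mh/b_0}.
\]
Let $n\to\infty$. Since $x_0$ is arbitrary, $p$ is continuous on $I$. By monotonicity, $p_n\to p$ locally uniformly.

\emph{The equation.} On a compact interval $[x,y]\subset I$, the measures $dK_n'$ converge weakly to $dK'$, which has no atoms. The $H_n$ are uniformly bounded there, and $H_n(z_n)\to H(z)$ whenever $z_n\to z$, except for countably many $z$. By the extended continuous mapping theorem, $\int_x^yH_n\,dK_n'\to\int_x^yH\,dK'$. This proves \eqref{HJB}.

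\emph{Positivity of $p$.} Suppose that $z=\inf\{w\in I:p(w)=0\}<w_s$. Then $K$ is constant on $(z,w_s)$, and the constant is zero. For finite $w_s$, this is the boundary condition. For $w_s=\infty$, it follows from $H\ge0$ and $l(\infty)=0$. Hence $z>a$, $p(z)=0$, and $K(w)\le(z-w)p(w)$ for $w<z$. On a left neighborhood of $z$, it follows that $H\ge b(z)p/2$, so $-d\log p\le2m\,dw/b(z)$. This is incompatible with $p(z)=0$.
\end{proof}

\subsection{Relation between the regularized problem and the value function}

\begin{theorem}\label{thm:value}
Assume (A1) and (A2), and let $\rho>0$. There is exactly one solution in the sense of Definition \ref{def}, and it equals $V$. In particular, $V$ is $C^1$, strictly decreasing, and strictly convex on $I$. The infimum of the cost over weak strategies also equals $V$.
\end{theorem}

\begin{proof}
Let $K$ be the solution from Proposition \ref{prop:limit}. By Lemmas \ref{lem:verif} and \ref{lem:comp}, it suffices to show that $V\le K$; strict convexity follows from \eqref{HJB}.

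The function $u_n=H_n/p_n$ is a regular feedback on $(a,w_n)$. Use it in \eqref{W}, with the true deficit $b$, until the exit time $\zeta$ from that interval. Since $b\le b_n$ and $l\le l_n$,
\[
\frac{u_n^2}{m}K_n''+(2u_n-b)K_n'-\la K_n+l=-H_n+bp_n-\la K_n+l\le0.
\]
It\^o's formula and Fatou's lemma give, for every stopping time $S\le\zeta$,
\begin{equation}\label{super}
\E\left[\int_0^Se^{-\la t}l(W_t)\,dt+e^{-\la S}K_n(W_S)\right]\le K_n(w).
\end{equation}
If $w_s<\infty$, then $\zeta=\tau$, so $V\le K_n$, and we let $n\to\infty$.

If $w_s=\infty$, Lemma \ref{lem:adm} gives $\E[e^{-\la\zeta};W_\zeta=w_n]\le\eps_n:=((w-a)/n)^\gamma$. Whenever wealth reaches $w_n$, set $\pi=0$ until it returns to $w$, and then start again. Each descent takes a fixed positive time and costs at most $l(w)/\la$. Summing over the cycles gives
\[
V(w)\le\frac{K_n(w)+\eps_nl(w)/\la}{1-\eps_n}\longrightarrow K(w).\qedhere
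\]
\end{proof}

\begin{remark}\label{rem:restrict}
We have $0<V<\rho$ on $I$. For $d\in I$, the restriction of $V$ to $(d,w_s)$ is a solution of the problem with ruin level $d$ and penalty $V(d)$. It is therefore the value function of that problem.
\end{remark}

\section{The optimal investment strategy}\label{sec:strategy}

From now on, $p$, $H$, $u$, and $\Lambda$ belong to $V$. The candidate for the optimal amount in the risky asset is
\begin{equation}\label{pi}
\pi^*(w)=\frac{2u(w)}{\mu-r}=\frac{2}{\mu-r}\left(b(w)+\frac{\la V(w)-l(w+)}{V'(w)}\right).
\end{equation}
Section \ref{sec:exist} proves that it is optimal under the conditions stated in the introduction, and Section \ref{sec:sharp} shows that the constant in \eqref{S} is sharp. Section \ref{sec:props} settles the conjectures of \cite{CY}. Section \ref{sec:affine} returns to linear consumption.

\subsection{Existence and uniqueness}\label{sec:exist}

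Apply the product rule to $u-b=(\ell-\la V)/p$, and use \eqref{HJB2}, to obtain
\begin{equation}\label{du}
d(u-b)=(\la+m)\,dw-b\,d\Lambda+\frac{d\ell}{p}.
\end{equation}
This identity extends the differential equations for $\pi^*$ in \cite[Section 4]{CY}. Where $l$ is constant and $u>0$, the function $q=b-u$ satisfies $-q'=\la+m+mb/(q-b)$. Up to a drift and a change of time, this is the real Loewner equation driven by $b$. The next lemma is a one-sided, pointwise version of \cite[Lemma 1]{L}.

\begin{lemma}\label{lem:lind}
If \eqref{S} holds at a point $z\in I$, then $u(z)>0$.
\end{lemma}

\begin{proof}
Condition \eqref{S} says that $\limsup_{h\downarrow0}(b(z+h)-b(z))/\sqrt h<2\theta\sqrt{b(z)}$. So there are $\delta,b_*>0$ and $0<C<2\theta\sqrt{b_*}$ such that, for $0<h\le\delta$,
\[
b(z+h)\ge b_*,\qquad b(z+h)-b(z)+(\la+m)h\le C\sqrt h.
\]
Suppose that $u(z)=0$. Integrate \eqref{du} over $(z,z+h]$, using $d\ell\le0$ and $d\Lambda\ge m\,dw/u$, to get
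\[
u(z+h)+mb_*\int_z^{z+h}\frac{dw}{u(w)}\le C\sqrt h.
\]
Thus $M=\sup_{0<h\le\delta}u(z+h)/\sqrt h$ lies in $(0,C]$, and the integral is at least $2\sqrt h/M$. Divide by $\sqrt h$ and take the supremum. The result is $C\ge M+2mb_*/M\ge2\theta\sqrt{b_*}$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:strategy}
Assume (A1) and (A2), and let the initial wealth lie in $I$.
\begin{itemize}
\item[(i)] Every optimal weak strategy satisfies $\pi_t=\pi^*(W_t)$ for a.e.\ $t<\tau$, a.s.
\item[(ii)] Suppose that \eqref{S} holds on $I$. Then $\pi^*>0$ and $V'$ is locally Lipschitz. At every continuity point of $l$, $V''$ exists and $\pi^*=-\frac{\mu-r}{\sigma^2}V'/V''$. If $c$ also has locally bounded variation, then $\pi_t=\pi^*(W_t)$ defines the unique optimal strategy.
\item[(iii)] If $l$ is right-continuous, an optimal weak strategy exists, with no further condition on $c$.
\end{itemize}
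\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{lem:verif}.

In part (ii), $u$ is positive by Lemma \ref{lem:lind}. It is lower semicontinuous, so it is locally bounded away from zero. Hence $dV'=(mp/u)\,dw$, which gives the claims about $V$. If $c$ has locally bounded variation, so does $u$. Then $u$ is a regular feedback, and Lemma \ref{lem:verif} shows that it is optimal. Uniqueness follows from (i) and pathwise uniqueness.

For part (iii), fix $w\in I$ and a compact set $Q\subset I$. We first construct a weak solution of \eqref{W} with $v_t=u(W_t)$, up to the exit time $S$ from a relatively compact open subinterval of $I$ containing $Q\cup\{w\}$, such that
\begin{equation}\label{stage}
\E\left[\int_0^Se^{-\la t}l(W_t)\,dt+e^{-\la S}V(W_S)\right]\le V(w).
\end{equation}
Choose continuity points $x_0,x_1\in I$ of $l$ with $Q\cup\{w\}\subset(x_0,x_1)$. Outside $[x_0,x_1]$, replace $b$, $u$, and $u_n$ by their values at the nearer endpoint. For large $n$, these functions are uniformly bounded, and \eqref{ln} holds with $(u_n,u)$ in place of $(l_n,\ell)$. Let $W^n$ solve \eqref{W} with feedback $u_n$. The laws of the $W^n$ are tight. By Skorokhod's representation, we may assume that a subsequence converges locally uniformly to a process $W$, a.s.

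Let $N$ be the countable set of jumps of $l$, and let $O\supset N$ be open. Tanaka's formula bounds $\E L^x_T(W^n)$ uniformly in $x$ and $n$. Hence
\[
\E\int_0^T\one_O(W^n_t)\,u_n(W^n_t)^2\,dt\le C_T|O|.
\]
If $W_t\in N$, then $W_t^n\in O$ for all large $n$. Since $|O|$ can be arbitrarily small, it follows that $\E\int_0^T\one_N(W_t)u_n(W^n_t)^2dt\to0$. By \eqref{ln} and Fatou's lemma, $u(W_t)=0$ a.e.\ on $\{W_t\in N\}$. Off that set, $u_n(W_t^n)\to u(W_t)$. Therefore $u_n(W^n)\to u(W)$ in $L^2([0,T]\times\Omega)$. So $W$ solves the martingale problem for the feedback $u$, and it is a weak solution \cite[Section 5.4]{KS}.

Let $S(\eta)$ be the exit time of $W$ from $(x_0+\eta,x_1-\eta)$. Choose a small $\eta>0$ at which the monotone function $\E e^{-S(\eta)}$ is continuous. The corresponding exit times of $W^n$ then converge a.s.\ to $S=S(\eta)$. Because $l=\ell$ is lower semicontinuous, Fatou's lemma turns \eqref{super} into \eqref{stage}.

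The exit position takes only two values. We may therefore concatenate independent stages of this kind, along compact sets that exhaust $I$. Inequality \eqref{stage} holds at the end $\zeta_j$ of each stage, by induction. By Lemma \ref{lem:adm}, the result is a weak strategy with $\tau=\lim\zeta_j$. Letting $j\to\infty$ gives $J\le V(w)$.
\end{proof}

\subsection{A critical rate of consumption}\label{sec:sharp}

At the critical constant, the feedback can vanish at one level, which wealth then cannot cross from below.\footnote{A related effect, caused by ratcheting of consumption, appears in Bayraktar and Young \cite{BY08}.} For part (iii) of the next theorem, we use a result of Chitashvili, proved in \cite{W} and \cite{EP}. For $k_0>0$ and a Brownian motion $\hat B$, the equation
\begin{equation}\label{sticky}
dX_t=\one_{\{X_t>0\}}\,d\hat B_t+k_0\one_{\{X_t=0\}}\,dt,\qquad X_0=0,\quad X\ge0,
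\end{equation}
has no solution adapted to the filtration of $\hat B$.

\begin{theorem}\label{thm:sharp}
Fix $r,\mu,\sigma,\la,A$, and $0\le a<d$. There is a positive, continuous, non-decreasing $c$ with $w_s=\infty$, smooth except at $d$, for which the two sides of \eqref{S} are equal at $d$ and the following statements hold. Here $l_0>0$ is arbitrary.
\begin{itemize}
\item[(i)] If $l(d+)=0$, then $V''(w)\to\infty$ as $w\downarrow d$. Thus $V$ is not $C^2$ at $d$, even if $l$ vanishes near $d$.
\item[(ii)] If $l=l_0\one_{(a,d]}$, then no weak strategy is optimal, for any $\rho>0$ and any initial wealth in $I$.
\item[(iii)] If $l=l_0\one_{(a,d)}$, then for some $\rho>l_0/\la$, no strategy adapted to $B$ is optimal from $w=d$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\alpha=1-\la/m<1$ and $\phi(s)=\int_0^se^{\alpha y}dy$, so that $\phi'=1+\alpha\phi$. Parametrize $w\ge d$ by $w=d+\int_0^s\phi(y)\,dy$, $s\ge0$. Define
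\[
b=m\ \text{ on }[a,d],\qquad b=m\big(1+2\phi(s)\big)\ \text{ on }[d,\infty),\qquad c(w)=A+rw+b(w).
\]
As $h\downarrow0$, $b(d+h)-b(d)\sim2m\sqrt{2h}=2\theta\sqrt{b(d)h}$. This is equality in \eqref{S}.

On $[d,\infty)$, let $K=(m/\la)(1+\phi(s))e^{-s}$. Then $K$ is bounded, $-K'=e^{-s}$, and $-bK'-\la K=m\phi(s)e^{-s}$. Since $\phi(s)\,ds=dw$, equation \eqref{HJB2} holds with $l=0$. If $l(d+)=0$, Remark \ref{rem:restrict} and uniqueness show that $V$ is a multiple of $K$ on $[d,\infty)$. On that interval,
\begin{equation}\label{ex}
u=m\phi(s),\qquad 2u-b=-m,\qquad u(d+h)^2\sim2m^2h\ \text{ as }h\downarrow0.
\end{equation}
Since $V''=mp/u$ on $(d,\infty)$, part (i) follows.

Now consider an optimal weak strategy in case (ii) or (iii). It has $v_t=u(W_t)$, so $\int_d^\infty L_t^x\,u(x)^{-2}dx\le2t/m$. By \eqref{ex} and right-continuity in $x$, we get $L_t^d=0$. Tanaka's formula then shows that
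\[
(W_t-d)^++m\int_0^t\one_{\{W_s>d\}}\,ds
\]
is a non-negative local martingale up to $\tau$. Hence $T=\inf\{t:W_t\le d\}$ is a.s.\ finite, and $W\le d$ from time $T$ on.

In case (ii), $l(d)>\ell(d)$, so $W$ spends no time at $d$, by Lemma \ref{lem:verif}. Fix $a'\in(a,w\wedge d)$, and let $S$ be the hitting time of $a'$. We have $u>0$ on $(a,d)$ by Lemma \ref{lem:lind}, and $u(d-)=l_0/p(d)>0$. Thus $v_t$ lies between two positive constants for a.e.\ $t\in[T,S)$. For large $k$, the process $e^{kW}$ is bounded on $[T,S)$, and its drift there exceeds a positive constant. Consequently, $S<\infty$ a.s., and $e^{ka'}=\E e^{kW_S}\ge e^{k(w\wedge d)}$, which is false.

In case (iii), scaling lets us take $l_0=m^2/(\la+m)$. Extend $K$ to $[a,d]$ by
\[
\la K(w)=l_0+(m-l_0)e^{m(d-w)/l_0},
\]
and let $\rho=K(a)>l_0/\la$. On $(a,d)$, we have $-K'=e^{m(d-w)/l_0}$ and $l_0-bK'-\la K=-l_0K'$. So $K$ is a $C^1$ solution, $V=K$, and $u=l_0$ on $(a,d)$.

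For an optimal strategy from $d$, the process $X=\theta(d-W)/(2l_0)$ therefore satisfies \eqref{sticky} until it reaches $\theta(d-a)/(2l_0)$, with $k_0=\theta m/(2l_0)$ and $\hat B_t=(k_0-\theta)t-B_t$. The process $\hat B$ generates the filtration of $B$, and its law is equivalent to Wiener measure on finite horizons. If $W$ were adapted to $B$, we would obtain a strong solution of \eqref{sticky} up to that level. Following the driving Brownian motion back to $0$ and restarting would give a strong solution for all time, contrary to Chitashvili's result.
\end{proof}

\subsection{Properties of the optimal investment strategy}\label{sec:props}

In \cite[Section 5]{CY}, Cohen and Young conjecture, for general $l$ and $c$, that investment is myopic where $l$ vanishes, that it decreases with $\rho$, and that $l_1\le l_2$ implies $\pi_1^*\le\pi_2^*$.\footnote{The last hypothesis is misprinted as $l_1\le l_1$ in the preprint.} We prove the first two statements and use the second to refute the third. Part (iii) below replaces the pointwise order by the Arrow--Pratt order. Xia \cite{X} proved a comparison of that type for utility of terminal wealth.

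Let $\psi$ and $\pi^0$ be the value function and the feedback for $l=0$ and $\rho=1$, that is, for minimizing the probability of lifetime ruin.

\begin{theorem}\label{thm:statics}
Fix $c$ satisfying (A1), and let all poverty functions satisfy (A2). Write $\pi_i^*$ for the feedback \eqref{pi} with data $(l_i,\rho_i)$, and let $d\in I$.
\begin{itemize}
\item[(i)] If $l=0$ on $(d,w_s)$, then $\pi^*=\pi^0$ on $(d,w_s)$.
\item[(ii)] If $l_1=l_2=l$ and $\rho_1>\rho_2$, then $\pi_1^*\le\pi_2^*$ on $I$. If \eqref{S} holds on $I$, the inequality is strict wherever $\ell>0$.
\item[(iii)] Suppose that $l_1(a+)\le\la\rho_1$, $l_2=\Phi\circ l_1$, and $\la\rho_2=\Phi(\la\rho_1)$, in which $\Phi$ is continuous, non-decreasing, and concave on $[0,\la\rho_1]$, with $\Phi(0)=0$. Then $\pi_1^*\le\pi_2^*$ on $I$.
\item[(iv)] If $\rho_1=\rho_2$, $l_1\le l_2$, and $l_1=l_2$ on $(d,w_s)$, then $\pi_1^*\ge\pi_2^*$ on $(d,w_s)$. If also $\ell_1\not\equiv\ell_2$, $c$ has locally bounded variation, and \eqref{S} holds on $I$, then the inequality is strict at every $w\in(d,w_s)$ with $\ell_1(w)>0$.
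\end{itemize}
\end{theorem}

\begin{proof}
For (i), Remark \ref{rem:restrict} and uniqueness give $V=V(d)\psi/\psi(d)$ on $(d,w_s)$.

For (ii), the definition of the cost gives $V_1\ge V_2+(\rho_1-\rho_2)\psi>V_2$. Lemma \ref{lem:comp}(a), with $g=0$, then shows that $p_1>p_2$ on $I$. Fix $x\in I$, put $k=p_1(x)/p_2(x)$, and consider the pair $(K_1,K_2)=(kV_2,V_1)$. For this pair, \eqref{Hdiff} gives
\begin{equation}\label{pair}
D'(x)=0,\qquad G(x)=p_1(x)\big(u_1(x)-u_2(x)\big),
\end{equation}
in which $p_i$ and $u_i$ belong to $V_i$. Since $k>1$, the function $g=(k-1)\ell$ is non-negative and non-increasing. Lemma \ref{lem:comp}(a) gives $u_1(x)\le u_2(x)$.

Under \eqref{S}, equation \eqref{du} shows that $\Delta=u_2-u_1\ge0$ satisfies
\[
d\Delta=\frac{mb}{u_1u_2}\,\Delta\,dw+\left(\frac1{p_2}-\frac1{p_1}\right)d\ell.
\]
The last term is non-positive. If $\Delta(x)=0$, Gronwall's inequality gives $\Delta=0$ on $[x,w_s)$, and so $\ell$ is constant there. If $w_s=\infty$, that constant is zero. If $w_s<\infty$, then $u_1=u_2$ gives $p_1=kp_2$ and $V_1=kV_2$ on $[x,w_s)$. Hence $0=p_1(u_1-u_2)=(1-k)\ell$ there. In both cases, $\ell(x)=0$.

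For (iii), let $x$ be a continuity point of $l_1$, and define $k$ and the pair $(kV_2,V_1)$ as before, so that \eqref{pair} holds. Now $g=\chi\circ\ell_1$, in which $\chi(s)=k\Phi(s)-s$ is concave. Put $s_0=\ell_1(x)$. By concavity, $\chi\le\chi(s_0)$ either on $[0,s_0]$ or on $[s_0,\la\rho_1]$. In the first case, Lemma \ref{lem:comp}(a) applies, because $\chi(0)=0$. In the second, Lemma \ref{lem:comp}(b) applies, because $\chi(\la\rho_1)=\la(k\rho_2-\rho_1)$. Thus $u_1(x)\le u_2(x)$. Right-continuity extends this inequality to all of $I$.

For (iv), we have $V_1(d)\le V_2(d)$. By Remark \ref{rem:restrict}, we may apply (ii) with ruin level $d$ and these two penalties. It remains to show that $V_1(d)<V_2(d)$ under the extra hypotheses. By right-continuity, $\ell_1<\ell_2$ on some subinterval of $I$. The optimal wealth for $l_2$, started at $d$, is a diffusion whose coefficients are locally bounded and whose volatility is locally bounded away from zero. It therefore spends positive expected time in that subinterval, and no time at the jumps of $l_1$. So the same strategy costs strictly less under $l_1$.
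\end{proof}

\begin{remark}
Part (iv) refutes the third conjecture in every market and for every locally Lipschitz $c$. Take $a<d<d'<w_s$, $\rho\ge2/\la$, $l_1=\one_{(a,d']}$, and $l_2=l_1+\one_{(a,d]}$. Then $l_1\le l_2$, but $\pi_1^*>\pi_2^*$ on $(d,d')$. Hardship at levels below current wealth acts like a larger penalty for ruin, and it makes the individual more cautious. In contrast, multiplying $l$ by $k>1$ weakly raises investment, because $(kl,\rho)$ and $(l,\rho/k)$ have the same feedback.
\end{remark}

\subsection{Constant and proportional rates of consumption}\label{sec:affine}

Both consumption functions in \cite[Section 4]{CY} give $b(w)=k(w-\bar w)$ with $k\ne0$. Let $\alpha_1<1<\alpha_2$ be the roots of $m\alpha^2-(k+\la+m)\alpha+k=0$.

\begin{corollary}
Suppose that $b(w)=k(w-\bar w)$ with $k\ne0$, and that $l(d+)=0$ for some $d\in I$. Let $\nu=-d\ell$ and $R_x=p(x)/p(w)$. Then $\pi^*$ is optimal, $\la V=\ell+(b-u)p$, and, for $w\in I$,
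\begin{align*}
w-\bar w&=(d-\bar w)R_d^{\alpha_1}+\frac1{m(\alpha_2-\alpha_1)}\int_{(w,d]}\big(R_x^{\alpha_2}-R_x^{\alpha_1}\big)\frac{\nu(dx)}{p(x)},\\
u(w)&=m\alpha_1(d-\bar w)R_d^{\alpha_1}+\frac1{\alpha_2-\alpha_1}\int_{(w,d]}\big(\alpha_2R_x^{\alpha_2}-\alpha_1R_x^{\alpha_1}\big)\frac{\nu(dx)}{p(x)}.
\end{align*}
The integrals are zero for $w\ge d$.
\end{corollary}

\begin{proof}
Optimality follows from Theorem \ref{thm:strategy}(ii). By substitution, $\psi$ is a multiple of $|w-\bar w|^{1-1/\alpha_1}$. With Theorem \ref{thm:statics}(i), this gives both formulas for $w\ge d$. Regard $X=w-\bar w$ as a function of $s=\Lambda(w)$. Then $mX'=u$, with $X'$ the right derivative, and \eqref{du} becomes the linear equation
\[
m\,dX'-(k+\la+m)X'\,ds+kX\,ds=-e^s\,\tilde\nu(ds),
\]
in which $\tilde\nu$ is the image of $\nu$ under $\Lambda$. Variation of constants, to the left from $\Lambda(d)$, gives the formulas for $w<d$.
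\end{proof}

When $\nu$ is a single atom at $d$, these are the formulas in the two theorems of \cite[Section 4]{CY}. The exponents used there are $1-\alpha_1$ and $1-\alpha_2$, and the free boundaries are $p(d)$ and $p(a+)$.

\section{Conclusions}\label{sec:end}

Under (A1) and (A2), the value of the lifetime poverty problem is the unique solution in the sense of Definition \ref{def}, and any optimal strategy follows the feedback \eqref{pi}. For consumption of locally bounded variation, condition \eqref{S} guarantees a unique optimal strategy, and the strict inequality in \eqref{S} cannot be weakened to a non-strict one. We do not claim that \eqref{S} is necessary for a given $c$. It would be interesting to describe exactly which rougher consumption functions admit an optimal strategy adapted to the price of the risky asset.

Myopia above the poverty level, and greater caution under a larger penalty for ruin, hold for all the data that we consider. The effect of a larger poverty function depends on where the extra hardship lies: when it lies entirely below current wealth, it weakly lowers investment.

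\end{document}
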